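\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\four}{\mathbf{4}}
\newcommand{\vt}{\mathrm{t}}
\newcommand{\vf}{\mathrm{f}}
\newcommand{\vb}{\mathrm{b}}
\newcommand{\vn}{\mathrm{n}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\Ww}{\mathrm{W}}
\newcommand{\rel}{\mathrm{R}}
\newcommand{\val}{\mathrm{V}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\diff}{\mathsf{diff}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\fdl}{\textsf{4DL}}
\newcommand{\fdlF}{\ensuremath{\mathsf{4DL}(F)}}
\newcommand{\pdl}{\textsf{PDL}}
\newcommand{\EXP}{\textup{\textsc{ExpTime}}}
\newcommand{\NEXP}{\textup{\textsc{NExpTime}}}
\newcommand{\coNEXP}{\textup{\textsc{coNExpTime}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
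\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{\fdlF: optimal tableaux and a complexity dichotomy for four-valued Dynamic Logic with connectives on actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When a transition system is assembled from several sources, an edge may be asserted, denied, both or neither. Costa's logic \fdl\ describes such systems with regular programs and nominals, but it cannot compare the pieces of evidence about an edge whose endpoint has no name.

We study the extension \fdlF, where an arbitrary finite set $F$ of four-valued connectives may be applied to atomic actions, their converses and the identity (but not to composite programs). A single tableau system, in the style of type elimination, is terminating, sound and complete for global consequence from finitely many premises in all these logics. It yields countermodels of exponential size.

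The system attains the exact complexity class for every $F$, and there are only two cases. Consequence is \EXP-complete if the minimal unsatisfiable sets of constraints that $F$ can put on one edge have bounded size, and \coNEXP-complete otherwise. It is decidable which case applies. The classification is made explicit for the usual bilattice connectives and for two-valued Dynamic Logic with any finite set of Boolean connectives on actions.
\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (\pdl) \cite{FL} describes labelled graphs by means of programs, which are regular expressions over actions and tests. If the graph records the reports of several informants, then Belnap's values true, false, both and neither \cite{belnap} suit it better than the classical two. Sedl\'ar used these values for propositional variables \cite{sedlar16}, and later studied test-free dynamic logics whose edges take values in a finite residuated lattice \cite{sedlar20}. Costa's logic \fdl\ \cite{costa} has Belnapian values on variables and edges alike, together with tests, nominals and the satisfaction operator. The main result stated in \cite{costa} is a terminating, sound and complete tableau system for global consequence. No complexity bound is given. Moreover, the test that discards branches with unfulfilled iterations is too weak, so that completeness fails as stated (Example~\ref{ex:gap} below).

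For \fdl\ itself an optimal decision procedure is within reach of known results. Its programs never combine two pieces of evidence about the same edge, and doubling the signature translates it into two-valued hybrid \pdl. That logic has a goal-directed procedure due to Kaminski and Smolka \cite{KS} and an \EXP\ tableau system due to Nguyen \cite{nguyen}. Kaminski, Schneider and Smolka \cite{KSS} extend Pratt's elimination method \cite{pratt} to nominals, converse and difference, still in \EXP.

The feature that makes this translation possible is also a limitation. One would like to ask for a route along edges that nobody disputes, or along edges on which two sources agree. This calls for connectives on actions, and the two-valued literature shows that their cost depends on which ones are chosen. Dynamic logic stays in \EXP\ with negation of atomic actions \cite{LW}, and also with their intersection, union and relative complement in the presence of converse and nominals \cite{CEO}. With all Boolean connectives on actions, satisfiability is \NEXP-complete already for modal logic without iteration, where it returns to \EXP\ if the number of actions is bounded \cite{LS,LSW}. These results concern particular sets of connectives. Classifications over all sets exist for connectives on \emph{formulas} \cite{HSS,MS}; we know of none for connectives on actions, even with two truth values.

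This paper treats all finite sets $F$ of four-valued connectives at once. Section~\ref{sec:logic} introduces \fdlF, which extends \fdl\ with converse, identity, difference and $F$-terms over actions. Connectives are not applied to composite programs, since complement would then give an undecidable logic (see \cite{LW}).

Section~\ref{sec:tame} isolates the relevant property of $F$. A box formula puts constraints on the values carried by an edge, and we call $F$ \emph{tame} if the minimal unsatisfiable sets of such constraints have bounded size, and \emph{wild} otherwise. A priori, a wild $F$ could need very long terms to produce large minimal sets, which would leave room for intermediate complexities. A gap theorem excludes this and shows that tameness is decidable. Its proof builds on the work of Larose, Loten and Tardif \cite{LLT} on constraint problems with finitely many obstructions. Terms define infinitely many relations, of unbounded arity, and we add a pumping argument to cover them.

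Section~\ref{sec:tableau} presents the tableau system. It is an elimination system in the tradition of \cite{pratt,KSS}, and it is not goal-directed. Apart from locating nominals, it branches only on minimal unsatisfiable sets of constraints. For this reason it runs in deterministic exponential time whenever $F$ is tame, although its rules do not mention tameness. Section~\ref{sec:complexity} proves the matching lower bounds.

In summary, for every fixed finite $F$ and for finite sets of premises, we obtain a terminating, sound and complete tableau system and countermodels with $2^{O(n^2)}$ states, where $n$ is the input size. Consequence is \EXP-complete for tame $F$ and \coNEXP-complete for wild $F$, and the same system gives both upper bounds. The logic of \cite{costa} is a fragment of the case $F=\emptyset$.

\section{\fdlF: a four-valued Dynamic Logic with connectives on actions}\label{sec:logic}

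We write a truth value $x\in\four$ as a pair $(x^1,x^2)\in\{0,1\}^2$. Here $x^1=1$ means that there is positive evidence, and $x^2=1$ that there is \emph{no} negative evidence. Thus
\[\vt=(1,1),\qquad \vf=(0,0),\qquad \vb=(1,0),\qquad \vn=(0,1).\]
In these coordinates the truth order $\le$ and the operations $\wedge,\vee,\rightarrow,{\sim}$ of \cite{costa} are the coordinatewise Boolean ones. Paraconsistent negation, conflation, and the meet and join of the knowledge order are
\[\begin{array}{ll}
\neg x=(1-x^2,\,1-x^1),\qquad & x\otimes y=(x^1\wedge y^1,\,x^2\vee y^2),\\[0.5ex]
-x=(x^2,\,x^1), & x\oplus y=(x^1\vee y^1,\,x^2\wedge y^2).
\end{array}\]
A \emph{connective} is any function $\four^k\to\four$ with $k\ge0$. Throughout, $F$ is a fixed finite set of connectives and $s$ ranges over $\{1,2\}$.

\begin{defn}[Language]
The \emph{terms} $\tau$, \emph{steps} $\sigma$, \emph{programs} $\alpha$ and \emph{formulas} $\varphi$ of \fdlF\ are given by
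\[\begin{array}{rcl}
\tau&::=&a\mid\breve a\mid\id\mid g(\tau,\dots,\tau)\\
\sigma&::=&\tau\mid\diff\\
\alpha&::=&\sigma\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?\\
\varphi&::=&p\mid i\mid\bot\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\rightarrow\varphi\mid\langle\alpha\rangle\varphi
\end{array}\]
where $a$ is an action, $g\in F$, $p$ is a propositional variable and $i$ is a nominal. The terms $a$, $\breve a$ and $\id$ are called \emph{atoms}. We abbreviate ${\sim}\varphi=\varphi\rightarrow\bot$, $\top={\sim}\bot$, $[\alpha]\varphi={\sim}\langle\alpha\rangle{\sim}\varphi$ and $@_i\varphi=\langle\id\cup\diff\rangle(i\wedge\varphi)$.
\end{defn}

\begin{defn}[Model]
A \emph{model} $\mM$ consists of a set $\Ww\neq\emptyset$ of states, a function $\rel_a:\Ww^2\to\four$ for each action $a$, and values $\val(p,w),\val(i,w)\in\four$ for all $p$, $i$ and $w\in\Ww$. Each nominal has value $\vt$ at one state and $\vf$ at all others.
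\end{defn}

\begin{defn}[Satisfaction]
The functions $\rel_\alpha:\Ww^2\to\four$ and $\val(\varphi,\cdot):\Ww\to\four$ are defined by simultaneous induction. Write $\rel^s_\alpha$ for the relation $\{(w,w')\mid\rel_\alpha(w,w')^s=1\}$.
\begin{itemize}
\item $\rel_{\breve a}(w,w')=\rel_a(w',w)$. The function $\rel_{\id}$ is $\vt$ on the diagonal and $\vf$ elsewhere, and $\rel_{\diff}={\sim}\rel_{\id}$.
\item Connectives act pointwise, in terms and in formulas, and $\bot$ has value $\vf$.
\item $\rel^s_{\alpha;\beta}$, $\rel^s_{\alpha\cup\beta}$ and $\rel^s_{\alpha^*}$ are obtained from $\rel^s_\alpha$ and $\rel^s_\beta$ by composition, union and reflexive transitive closure, and $\rel^s_{\varphi?}=\{(w,w)\mid\val(\varphi,w)^s=1\}$.
\item $\val(\langle\alpha\rangle\varphi,w)^s=1$ iff $\val(\varphi,w')^s=1$ for some $w'$ with $w\,\rel^s_\alpha\,w'$.
\end{itemize}
A formula $\varphi$ \emph{holds} at $w$ if $\val(\varphi,w)^1=1$. For a finite set of formulas $\Delta$, a \emph{countermodel} for $(\Delta,\varphi)$ is a model in which all members of $\Delta$ hold at all states and $\varphi$ fails to hold at some state. If there is none, $\varphi$ is a (global) \emph{consequence} of $\Delta$. It is \emph{valid} if it is a consequence of $\emptyset$.
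\end{defn}

In the notation of \cite{costa}, $\rel^1_\alpha$ is $\rel^+_\alpha$ and $\rel^2_\alpha$ is the complement of $\rel^-_\alpha$. Hence formulas of \fdl\ keep their meaning, and so does consequence.

\begin{ex}\label{ex:use}
For $x\in\four$ let $g_x$ be the unary connective that sends $x$ to $\vt$ and the other values to $\vf$. Then $@_i\langle g_{\vt}(a)^*\rangle j$ says that $j$ can be reached from $i$ along undisputed $a$-edges, and $@_i\langle(a\otimes b)^*\rangle j$ that it can be reached along edges asserted by both $a$ and $b$. The premise $[g_{\vb}(a)]\bot$ makes $a$ consistent, and $[g_{\vn}(a)]\bot$ makes it complete.

The extension is proper. Let $w$ have one $a$-edge of value $\vt$ in a first model, and two $a$-edges of values $\vb$ and $\vn$ in a second, all leading to other states. Let the remaining edges and all variables have value $\vf$, and let all nominals name a further isolated state. The models are bisimilar for $\rel^1_a$ and $\rel^2_a$, so each \fdl-formula has the same value at $w$ in both. But $\langle g_{\vb}(a)\rangle\top$ holds at $w$ only in the second.
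\end{ex}

\section{Tame and wild: two kinds of connectives}\label{sec:tame}

This section looks at a single edge. Terms are here built with $F$ from \emph{variables} that range over $\four$.

\begin{defn}[Conflict]
A \emph{constraint} is an expression $\tau^s=0$, where $\tau$ is a term. A \emph{conflict} is a finite unsatisfiable set of constraints whose proper subsets are satisfiable. Let $h(F)$ be the supremum of the cardinalities of conflicts, or $0$ if there are none. The set $F$ is \emph{tame} if $h(F)$ is finite, and \emph{wild} otherwise.
\end{defn}

We use the following observation several times.
\begin{itemize}
\item[$(\dagger)$] If $k$ subsets of a non-empty set $\Omega$ have empty intersection, while any $k-1$ of them have a common point, then $k\le|\Omega|$.
\end{itemize}
Indeed, these $k$ common points must be distinct.

\begin{prop}\label{prop:tame}
The set $F$ is tame in each of the following cases:
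\begin{enumerate}
\item $g(\vf,\dots,\vf)=\vf$ for all $g\in F$;
\item all $g\in F$ are monotone for $\le$;
\item each $g\in F$ depends on at most one argument.
\end{enumerate}
It is wild if it contains $\rightarrow$, or if it contains one of $\wedge,\vee,\otimes,\oplus$ and one of $\neg,{\sim}$.
\end{prop}

\begin{proof}
The constant assignment $\vf$ satisfies every constraint in case 1, and every satisfiable constraint in case 2. So $h(F)\le1$ in these cases. In case 3 each constraint depends on at most one variable. In a conflict with two or more members this variable is the same for all, so $h(F)\le4$ by $(\dagger)$.

Let $\nu\in\{\neg,{\sim}\}$, and for each $s$ let $s'$ be such that $(\nu x)^s=1-x^{s'}$. Each $\circ\in\{\wedge,\otimes,\oplus\}$ acts as conjunction in some coordinate $s$. Then $(\nu v_1\circ\dots\circ\nu v_m)^s=0$ says that $v_j^{s'}=1$ for some $j$. The constraint $(\nu(v_1\vee\dots\vee v_m))^s=0$ says the same. Either one forms a conflict with the $m$ constraints $v_j^{s'}=0$. Finally, $\rightarrow$ defines $x\vee y$ as $(x\rightarrow y)\rightarrow y$, and $((v_1\vee\dots\vee v_m)\rightarrow z)^1=0$ forms a conflict with the constraints $v_j^1=0$.
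\end{proof}

\begin{ex}
The three cases do not exhaust the tame sets. The connective $g(x,y)=(x^1\vee y^1\vee(1-x^2),\,1-y^2)$ falls under none of them. By induction, the second coordinate of a $\{g\}$-term is a literal in the coordinates of the variables, and the first is a disjunction of literals. So every constraint is a conjunction of literals, and $h(\{g\})\le2$.

In the other direction, let $g'(x,y)$ be $\vb$ if $x^2=y^2$ and $\vf$ otherwise. Every $\{g'\}$-term depends on at most two variables. Still, $\{g'\}$ is wild: the constraint $g'(u,v)^1=0$ says $u^2\neq v^2$, so every odd cycle gives a conflict.
\end{ex}

A lower bound needs large conflicts that can be written down quickly. The following weaker notion suffices.

\begin{defn}[Chain]
An \emph{$m$-chain} is a list of $m$ finite sets of constraints whose union is unsatisfiable, while the union of any $m-1$ of them is satisfiable.
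\end{defn}

Merging two sets of a chain gives a shorter chain. A conflict inside the union of an $m$-chain has at least $m$ members, because for each set of the chain it contains a constraint that belongs to no other.

The \emph{incidence graph} of a relational structure is the bipartite multigraph that joins each tuple of each relation to its entries, with one edge for each position. For a set of constraints, it joins each constraint to its variables, with one edge for each occurrence. We need the following result, in the form given in \cite[Lemma~2.1]{LLT}.

\begin{lem}[{Feder and Vardi \cite[Theorem~5]{FV}}]\label{lem:girth}
Let $\mathbb A$ and $\mathbb B$ be finite structures over a finite relational signature, with no homomorphism from $\mathbb A$ to $\mathbb B$. For every $k$ there is a finite structure $\mathbb A'$ that has a homomorphism to $\mathbb A$ and none to $\mathbb B$, and whose incidence graph has no cycle of length at most $k$.
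\end{lem}

Let $r$ bound the arities in $F$, and put $d=\max(4,r+1)$ and $N=d^{\,3\cdot769}$.

\begin{thm}[Gap]\label{thm:gap}
If some conflict has more than $N$ members, then there is an algorithm that outputs an $m$-chain for each $m\geq1$, in time polynomial in $m$. Consequently, $F$ is tame iff $h(F)\le N$.
\end{thm}

\begin{proof}
Let $K_0$ be a conflict with $|K_0|>N$, and put $L=4^{16}$. We first remove short cycles. By minimality, each $c\in K_0$ contains a variable. Take a relation symbol $E_c$ with one place for each variable occurrence in $c$. Let $\mathbb A$ be the structure on the variables of $K_0$ in which $E_c$ holds only of the list of these occurrences. Let $\mathbb B$ be the structure on $\four$ in which $E_c$ holds of the tuples that satisfy $c$ when substituted for the occurrences.

Apply Lemma~\ref{lem:girth} with $k=4L+4$. Each $E_c$-tuple of $\mathbb A'$ gives a constraint, by substitution into $c$, and together these constraints are unsatisfiable. A minimal unsatisfiable set of tuples gives a conflict $K$. Its image in $\mathbb A$ is an unsatisfiable subset of $K_0$, hence all of $K_0$. Therefore $|K|>N$.

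The incidence graph of $K$ is connected, by minimality. If it has a cycle, then a shortest cycle has length at least $4L+6$, and distances along it are distances in the graph. So one of the following two cases holds.

\medskip\noindent\emph{Case 1: two constraints $c,c'\in K$ are at distance at least $2L+2$.}
We adapt the pinch construction of \cite{LLT}. For $m\ge1$ take variables $z_{j,x,y}$ with $0\le j\le m$ and $x,y\in\four$. Those with first index $j$ form \emph{layer} $j$. Define assignments by $\pi_1(z_{j,x,y})=x$ and $\pi_2(z_{j,x,y})=y$, and let
\begin{itemize}
\item $C_0$ consist of the constraints over layer $0$ satisfied by $\pi_1$;
\item $C_j$, for $1\le j\le m$, consist of the constraints over layers $j-1$ and $j$ satisfied by both $\pi_1$ and $\pi_2$;
\item $C_{m+1}$ consist of the constraints over layer $m$ satisfied by $\pi_2$.
\end{itemize}
Up to equivalence there are finitely many constraints in $32$ variables. Fixing representatives once and for all, we can write these sets down in polynomial time. If $C_j$ is omitted, the remaining sets are satisfied by using $\pi_1$ on the layers below $j$ and $\pi_2$ on the others. It remains to show that the whole union is unsatisfiable.

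Suppose first that $m\le L$. Let $\mu$ satisfy $K\setminus\{c'\}$ and let $\mu'$ satisfy $K\setminus\{c\}$. Rename each variable $v$ of $K$ to $z_{j(v),\mu(v),\mu'(v)}$, where
\[j(v)=\min\bigl(m,\ (\mathrm{dist}(c,v)-1)/2\bigr).\]
Up to equivalence, this sends $c$ into $C_0$ and $c'$ into $C_{m+1}$. Any other constraint of $K$ is satisfied by both $\mu$ and $\mu'$, and its variables land in at most two adjacent layers, so it is sent into one of $C_1,\dots,C_m$. A solution of the union would therefore give a solution of $K$.

Now suppose that $m$ is least such that the union has a solution. Then $m>L$. A layer has only $L$ assignments, so two layers $1\le j<j'\le m$ are assigned alike. Deleting layers $j+1,\dots,j'$ gives a solution for a smaller positive $m$, a contradiction. Thus $C_0,\dots,C_{m+1}$ is always a chain, and merging gives an $m$-chain.

\medskip\noindent\emph{Case 2: the incidence graph of $K$ is a tree.}
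A \emph{circuit} consists of \emph{wires}, which range over $\four$, \emph{gates} $u=g(u_1,\dots,u_k)$ with $g\in F$, and \emph{marks} $u^s=0$. We require that each wire is the output of at most one gate, and that the incidence graph between the wires and the gates and marks is a tree. Each wire then denotes a term in the wires that are not outputs, and this term is no larger than the circuit. So marks denote constraints, and a set of these constraints is satisfiable iff the gates and the corresponding marks have a common solution.

Replacing each constraint of $K$ by its syntax tree gives a circuit with $|K|$ marks. It has no solution, but it has one as soon as any mark is removed.

Let $S$ be the subtree formed by the paths between marks; its leaves are the marks. A gate has at most $r+1$ neighbours. A wire $u$ has at most four neighbours in $S$. To see this, consider the components that contain marks once $u$ is deleted from the circuit. For each, take the values of $u$ that extend to a solution of this component and of all components without marks, and apply $(\dagger)$. Hence degrees in $S$ are at most $d$.

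Root $S$ at a mark. There are at least $N$ other leaves, so some path from the root contains $3\cdot769$ \emph{forks}, that is, vertices of degree at least three in $S$. For $1\le j\le769$ choose a wire on this path between fork $3j-2$ and fork $3j-1$, endpoints included. Any two chosen wires have a fork strictly between them.

A chosen wire $u$ splits the circuit into two parts that share only $u$. The \emph{upper} part is $u$ with the component containing the root, and the \emph{lower} part is $u$ with all other components. Label $u$ with three items: the set of values that $u$ takes in solutions of the upper part, the same set for the lower part, and whether the gate with output $u$ is in the upper part, is in the lower part, or does not exist. There are $16\cdot16\cdot3=768$ labels, so two chosen wires $u$ and $u'$ have the same label. Say that $u$ is nearer the root, and call the two sets in the label $X$ and $Y$. They are disjoint, since the circuit has no solution.

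Cut the circuit into the upper part $A$ of $u$, the lower part $C$ of $u'$, and the part $B$ between them. The part $B$ contains a mark, because of the fork between $u$ and $u'$. Let $\rho\subseteq\four^2$ be the set of values of $(u,u')$ in solutions of $B$. Equality of the labels gives
\begin{equation}\label{eq:pump}
\rho[X]=X\qquad\text{and}\qquad\rho^{-1}[Y]=Y.
\end{equation}
Join $A$, then $m$ fresh copies of $B$, then $C$ in series. The result is a tree, and by the third item of the label no wire is the output of two gates. So it is a circuit, of size $O(m)$. It has no solution, since by \eqref{eq:pump} the last junction would take a value in $X\cap Y$.

Removing one mark of $B$ from the original circuit makes it solvable. Hence the gates of $B$ have a solution with $u\in X$ and $u'\in Y$. Place this solution on the $j$-th copy. By \eqref{eq:pump} it extends through the earlier copies and $A$, and through the later copies and $C$, satisfying all their marks. So the constraints denoted by the marks of the $m$ copies form an $m$-chain, once those of $A$ and $C$ are added to the first set. It consists of $O(m)$ terms with $O(m)$ symbols each.

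\medskip
In both cases there are chains of every length, and hence conflicts of unbounded size. This proves the last claim.
\end{proof}

\begin{cor}\label{cor:decidable}
Given the truth tables of $F$, it is decidable whether $F$ is tame.
\end{cor}

\begin{proof}
We use the one-tolerant power of \cite[Lemma~4.2]{LLT}. Take a variable for each tuple in $\four^{N+1}$, so that the $N+1$ projections are assignments. Let $Z$ be the set of constraints in these variables that are satisfied by all projections but at most one. Up to equivalence $Z$ is finite and computable, so its satisfiability can be tested.

Any $N$ members of $Z$ are satisfied by a common projection. If $F$ is tame, then $h(F)\le N$, so $Z$ contains no conflict and is satisfiable. If $F$ is wild, take a conflict $K$ with distinct members $c_0,\dots,c_N$, and solutions $\mu_j$ of $K\setminus\{c_j\}$. The renaming $v\mapsto(\mu_0(v),\dots,\mu_N(v))$ sends $K$ into $Z$, so $Z$ is unsatisfiable.
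\end{proof}

\section{A tableau system for \fdlF}\label{sec:tableau}

We begin by explaining why we do not extend the system of \cite{costa}. The next example uses the terminology of that paper.

\begin{ex}\label{ex:gap}
Let $\theta=\langle a^*\rangle p\wedge[a^*]{\sim}p\wedge\langle b\rangle(p\wedge\langle a^*\rangle p)$. The first two conjuncts cannot hold together, so ${\sim}\theta$ is valid. The tableau with root $({\sim}\theta)^-$ produces $@_i\theta$ for a new nominal $i$. Follow the branch that adds $(@_ip)^-$ and postpones $\langle a^*\rangle p$ to an $a$-successor $k$, and make the same choices at $k$. Then $k$ is included in $i$, so it gets no successor. The $b$-successor $j$ of $i$ receives $@_jp$ and $@_j\langle a^*\rangle p$, and there we take the left alternative of the iteration rule.

The resulting terminal branch is not closed. To be ignorable, it would have to contain $(@_lp)^-$ for \emph{every} nominal $l$ with $@_l\langle a^*\rangle p$, which fails for $l=j$. So a valid formula has an open tableau.
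\end{ex}

Fulfilment must therefore be checked along paths. In the rest of this section $F$ is arbitrary, and $(\Delta,\varphi)$ is an input of size $n$.

Let $\Sub$ be the set of subformulas of the input, including those inside tests, with abbreviations unfolded. As is common (see e.g.\ \cite{nguyen}), we represent programs by automata. For each $\chi=\langle\alpha\rangle\psi\in\Sub$, view $\alpha;\psi?$ as a regular expression whose letters are steps and tests. Take its position automaton, which has no empty transitions, and call its initial state $q_\chi$. Let $Q$ be the disjoint union of the state sets; its elements are \emph{control points}. There are $O(n)$ control points and $O(n^2)$ transitions. Adding the premise $\langle\id\rangle\top$ if necessary, we assume $Q\neq\emptyset$.

An \emph{$s$-run} in a model is a finite sequence of pairs in $\Ww\times Q$ where $(w,q)$ may be followed by $(w',q')$ if some transition $(q,\beta,q')$ has $w\,\rel^s_\beta\,w'$. It is \emph{accepting} if its last control point is final. Define $\val(q,w)\in\four$ by letting $\val(q,w)^s=1$ iff an accepting $s$-run starts at $(w,q)$. The semantics of programs gives $\val(\chi,w)=\val(q_\chi,w)$.

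\begin{defn}[Type]\label{def:type}
A \emph{type} is a function $T:\Sub\cup Q\to\four$ such that:
\begin{enumerate}
\item $T(\bot)=\vf$, $T$ commutes with $\neg,\wedge,\vee,\rightarrow$, and $T(i)\in\{\vt,\vf\}$ for nominals $i$;
\item $T(\delta)^1=1$ for $\delta\in\Delta$, and $T(\chi)=T(q_\chi)$ for $\chi=\langle\alpha\rangle\psi\in\Sub$;
\item $T(q)=\vt$ for final $q$, and $T(\psi)\wedge T(q')\le T(q)$ for each transition $(q,\psi?,q')$.
\end{enumerate}
A \emph{demand} of $T$ is a pair $(q,s)$ with $T(q)^s=1$.
\end{defn}

Types describe states, and we next describe edges. Consider assignments $\ell$ of truth values to $\id$ and to the atoms $a,\breve a$, for the actions $a$ of the input. Extend $\ell$ to steps by evaluating terms and putting $\ell(\diff)={\sim}\ell(\id)$. The \emph{reverse} $\breve\ell$ exchanges the values of $a$ and $\breve a$ for all $a$. We call $\ell$ a \emph{link} if $\ell(\id)=\vf$, and a \emph{loop} if $\ell(\id)=\vt$ and $\breve\ell=\ell$. Interpreting the actions of the input amounts to choosing a loop for each state and a link for each ordered pair of distinct states, with reverse links on opposite pairs.

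A \emph{guard} is a tuple $(q,\sigma,q',s)$, where $(q,\sigma,q')$ is a transition labelled by a step. We say that $\ell$ \emph{blocks} it if $\ell(\sigma)^s=0$, and that $\ell$ blocks a set of guards if it blocks each member. For types $T,T'$ let $G(T,T')$ be the set of guards with $T(q)^s=0$ and $T'(q')^s=1$. Then $\ell$ \emph{fits} $(T,T')$ if $\ell$ blocks $G(T,T')$ and $\breve\ell$ blocks $G(T',T)$. In that case $\breve\ell$ fits $(T',T)$.

\begin{defn}[Clash]
A \emph{clash} is a pair $(G,G')$ of sets of guards that is minimal, under componentwise inclusion, with the following property: there is no link $\ell$ such that $\ell$ blocks $G$ and $\breve\ell$ blocks $G'$.

A type $T$ is a \emph{source} of the clash if $T(q)^s=0$ for all $(q,\sigma,q',s)\in G$ and $T(q')^s=1$ for all $(q,\sigma,q',s)\in G'$. It is a \emph{target} if the same holds with $G$ and $G'$ exchanged.
\end{defn}

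\begin{lem}\label{lem:clash}
\begin{enumerate}
\item No link fits $(T,T')$ iff some clash has source $T$ and target $T'$.
\item Every clash satisfies $|G|+|G'|\le\max(1,h(F))$.
\item If the input has $k$ actions, every clash satisfies $|G|+|G'|\le16^k$.
\end{enumerate}
\end{lem}

\begin{proof}
For 1, note that $T$ is a source and $T'$ a target of $(G,G')$ exactly when $G\subseteq G(T,T')$ and $G'\subseteq G(T',T)$.

For 2, no link blocks a guard with step $\diff$, so a clash with such a guard has size one. For any other clash, regard the atoms as variables. Take the constraint $\sigma^s=0$ for each guard in $G$. Do the same for $G'$, after exchanging $a$ and $\breve a$ in $\sigma$ for all $a$. Add $\id^1=0$ and $\id^2=0$. The resulting set is unsatisfiable, so it contains a conflict. Choosing one guard for each member of this conflict, other than the two added constraints, gives a subpair of $(G,G')$ that no link blocks. By minimality it is the whole pair.

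For 3, apply $(\dagger)$ to the set of the $16^k$ links.
\end{proof}

A type does not say how its demands are met. We add this information in the manner of the star-types of two-variable logic \cite{PH}.

\begin{defn}[Profile]
A \emph{profile} $P$ consists of a type $T_P$, a loop $\lambda_P$ that fits $(T_P,T_P)$, and one \emph{move} for each demand $(q,s)$ of $T_P$ with $q$ not final. The move has one of two forms, and in both we say that it \emph{continues at} $q'$.
\begin{itemize}
\item A \emph{local} move is a transition $(q,\beta,q')$ with $T_P(q')^s=1$, where $\beta$ is either a test $\psi?$ with $T_P(\psi)^s=1$ or a step with $\lambda_P(\beta)^s=1$.
\item An \emph{outward} move consists of a transition $(q,\sigma,q')$ labelled by a step, a link $\ell$, and a type $T'$ called its \emph{destination}, such that $\ell$ fits $(T_P,T')$, $\ell(\sigma)^s=1$ and $T'(q')^s=1$.
\end{itemize}
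\end{defn}

There are $2^{O(n)}$ types, links and loops, and $O(n)$ demands per type. So the set $H_0$ of all profiles has size $2^{O(n^2)}$.

A \emph{node} is a pair $(H,U)$, where $H\subseteq H_0$ and $U$ is a set of types. It stands for the assumption that all states have profiles in $H$ and that each type in $U$ is realised at most once. A set $X\subseteq H$ is \emph{settled} if $X=\{P\}$ for some $P$ with $T_P\in U$. For $P\in X$ we write
\[(H,U)[X\mapsto P]=\bigl((H\setminus X)\cup\{P\},\ U\cup\{T_P\}\bigr).\]

\begin{defn}[Fulfilment]
Let $(H,U)$ be a node, and consider an outward move of $P\in H$ with link $\ell$ and destination $T'$. A profile $P'\in H$ \emph{serves} this move if $T_{P'}=T'$ and, in case $T_P\in U$, also $T'\neq T_P$ and every outward move of $P'$ with destination $T_P$ has link $\breve\ell$.

The \emph{fulfilled} triples $(P,q,s)$, with $P\in H$ and $(q,s)$ a demand of $T_P$, are generated inductively. The triple $(P,q,s)$ is fulfilled if
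\begin{itemize}
\item $q$ is final; or
\item its move is local and continues at $q'$, and $(P,q',s)$ is fulfilled; or
\item its move is outward and continues at $q'$, and $(P',q',s)$ is fulfilled for some $P'$ that serves the move.
\end{itemize}
The \emph{rank} of a fulfilled triple is the stage at which it is first generated.
\end{defn}

\begin{figure}[ht]
\[\begin{array}{c}
\displaystyle\frac{(H,U)}{(H\setminus\{P\},U)}\;(\mathrm{Link})(\mathrm{i})
\qquad\qquad
\displaystyle\frac{(H,U)}{(H\setminus\{P\},U)}\;(\mathrm{Ful})(\mathrm{ii})\\[4ex]
\displaystyle\frac{(H,U)}{(H,U)[X\mapsto P]\ \text{ for each }P\in X}\;(\mathrm{Nom})(\mathrm{iii})\\[4ex]
\displaystyle\frac{(H,U)}{(H\setminus X,U)\ \big|\ (H\setminus Y,U)\ \big|\ (H,U)[X\cup Y\mapsto P]\text{ for each }P\in X\cap Y}\;(\mathrm{Clash})(\mathrm{iv})
\end{array}\]
\begin{tabular}{rp{0.88\textwidth}}
(i)&$P\in H$ has two outward moves with different links and the same destination $T'\in U$;\\
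(ii)&$P\in H$, and $(P,q,s)$ is not fulfilled for some demand $(q,s)$ of $T_P$;\\
(iii)&for a nominal $i\in\Sub$, the set $X=\{P\in H\mid T_P(i)=\vt\}$ is not settled;\\
(iv)&for some clash, $X$ and $Y$ are the sets of profiles in $H$ whose types are its sources and its targets, respectively; both are non-empty, and $X\cup Y$ is not settled.
\end{tabular}
\caption{Tableau rules. Each conclusion starts a separate branch.}\label{fig:rules}
\end{figure}

\begin{defn}[Tableau construction]
A node $(H,U)$ is \emph{closed} if no $P\in H$ has $T_P(\varphi)^1=0$, or if for some nominal $i\in\Sub$ no $P\in H$ has $T_P(i)=\vt$.

A \emph{tableau} for $(\Delta,\varphi)$ is a tree grown from the root $(H_0,\emptyset)$ by applying the rules of Figure~\ref{fig:rules}, in any order, to leaves that are not closed. A leaf is \emph{open} if it is not closed and no rule applies to it. A tableau is \emph{terminal} if each leaf is open or closed, and \emph{closed} if all leaves are closed.
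\end{defn}

\begin{thm}[Termination]\label{thm:termination}
Every branch has length $2^{O(n^2)}$. If the input has $\kappa$ clashes, every tableau has $2^{O(n^2(n+\kappa))}$ nodes. Testing whether a leaf is open or closed, and finding and performing a rule application, take time $2^{O(n^2)}$.
\end{thm}

\begin{proof}
Along a branch $H$ never grows and $U$ never shrinks. By the side conditions, every conclusion differs from its premise. This bounds the length.

After (Nom) is applied for a nominal, its set $X$ is settled or empty in all later nodes, and in the latter case the node is closed. After (Clash) is applied for a clash, in all later nodes $X$ is empty, or $Y$ is empty, or $X\cup Y$ is settled. So each nominal and each clash is used at most once on a branch. The other two rules do not branch, and no node has more than $|H_0|+2$ children. This bounds the size.

Finally, there are $O(n^2)$ guards, so the clashes can be listed by exhaustive search in time $2^{O(n^2)}$. The fulfilled triples are computed by iteration within the same bound.
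\end{proof}

Let $\mM$ be a countermodel for $(\Delta,\varphi)$. For each state $w$, the function $T_w=\val(\cdot,w)$ on $\Sub\cup Q$ is a type. The link or loop carried by $(w,w')$ fits $(T_w,T_{w'})$. Indeed, if it did not block some $(q,\sigma,q',s)\in G(T_w,T_{w'})$, then an accepting $s$-run from $(w',q')$ would extend to one from $(w,q)$; the same argument applies to the reverse.

For each demand $(q,s)$ of $T_w$ with $q$ not final, fix a shortest accepting $s$-run from $(w,q)$, and let its first transition lead to $(w',q')$. If $w'=w$, take this transition as a local move. Otherwise take it as an outward move, with the link of $(w,w')$ and destination $T_{w'}$. With the loop at $w$, this defines a profile $P_w$. A node $(H,U)$ \emph{matches} $\mM$ if $H$ contains all $P_w$ and each type in $U$ is the type of at most one state.

\begin{thm}\label{thm:preserve}
If the premise of a rule matches $\mM$, then so does one of its conclusions.
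\end{thm}

\begin{proof}
Let $(H,U)$ match $\mM$. We examine the four rules.

(Link). Two outward moves of $P_w$ with the same destination in $U$ come from the same state $w'$, so they have the same link. Hence no $P_w$ is removed.

(Ful). Suppose that an outward move of $P_w$ comes from the state $w'\ne w$. Then $P_{w'}$ serves it. Indeed, if $T_w\in U$, then $w$ is the only state of its type. So $T_{w'}\neq T_w$, and each outward move of $P_{w'}$ with destination $T_w$ carries the link of $(w',w)$. It follows, by induction on the length of a shortest accepting $s$-run from $(w,q)$, that $(P_w,q,s)$ is fulfilled for every demand $(q,s)$ of $T_w$. Hence no $P_w$ is removed.

(Nom). Choose $P_w$, where $w$ is the state named by $i$. No other state has its profile in $X$, and so none has the type $T_w$.

(Clash). If no state has its profile in $X$, or none has it in $Y$, take the first or the second conclusion. Otherwise, whenever $P_w\in X$ and $P_{w'}\in Y$, no link fits $(T_w,T_{w'})$ by Lemma~\ref{lem:clash}, and therefore $w=w'$. So exactly one state $w$ has its profile in $X\cup Y$, and $P_w\in X\cap Y$. Membership in $X$ depends only on the type, so no other state has type $T_w$. The conclusion for $P_w$ matches $\mM$.
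\end{proof}

\begin{thm}[Soundness]\label{thm:sound}
If some tableau for $(\Delta,\varphi)$ is closed, then $\varphi$ is a consequence of $\Delta$.
\end{thm}

\begin{proof}
Suppose that $\mM$ is a countermodel. The root matches $\mM$, so by Theorem~\ref{thm:preserve} some leaf does. This leaf contains the profile of a state where $\varphi$ fails and the profiles of all named states. Hence it is not closed.
\end{proof}

For the converse we extract a model from an open leaf. The use of kings and of three cyclically arranged levels comes from the small model construction of Gr\"adel, Kolaitis and Vardi \cite{GKV}.

\begin{thm}[Model Existence]\label{thm:model}
If a tableau for $(\Delta,\varphi)$ has an open leaf, then $(\Delta,\varphi)$ has a countermodel with $2^{O(n^2)}$ states.
\end{thm}

\begin{proof}
Let $(H,U)$ be an open leaf. Call $P\in H$ a \emph{king} if $T_P\in U$. A rule that adds a type to $U$ keeps just one profile of that type, so a king is the only profile of its type in $H$.

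\medskip\noindent\emph{States.}
Let $\Ww$ consist of the kings and of all triples $(P,j,e)$, where $P\in H$ is not a king, $j\in\mathbb Z/3$ and $e\in Q\times\{1,2\}$. Then $|\Ww|\le6|Q||H|$. Each state $x$ has an evident profile $P_x$ and type $T_x$, and every member of $H$ is the profile of a state. The \emph{level} of $(P,j,e)$ is $j$, and kings have level $0$.

Put $\val(p,x)=T_x(p)$ and $\val(i,x)=T_x(i)$ for $p,i\in\Sub$. The leaf is not closed and (Nom) does not apply, so each of these nominals has value $\vt$ at exactly one state. Symbols absent from the input are interpreted arbitrarily.

\medskip\noindent\emph{Witnesses.}
Since (Ful) does not apply, all demands are fulfilled. Let $x$ have level $j$, and let $e=(q,s)$ be a demand whose move in $P_x$ is outward, has link $\ell$ and continues at $q'$. Choose $P'$ serving this move such that $(P',q',s)$ has smaller rank than $(P_x,q,s)$. The \emph{witness} of $x$ for $e$ is $y=P'$ if $P'$ is a king, and $y=(P',j+1,e)$ otherwise.

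We have $y\neq x$. If $x$ is a king, this follows from the definition of serving; otherwise $y$ is a king or has another level. We say that $x$ \emph{requests} $\ell$ on $(x,y)$ and $\breve\ell$ on $(y,x)$. Two requests on the same pair of states always agree:
\begin{itemize}
\item Suppose that both are made by $x$, for different demands. Then $y$ is a king, since a witness that is a triple records the demand. Both moves have destination $T_y\in U$, and their links coincide because (Link) does not apply.
\item Suppose that one is made by $x$ and the other by $y$. If neither were a king, each would be one level above the other, which is impossible modulo $3$. So assume that $x$ is a king and requests $\ell$ on $(x,y)$. As $P_y$ serves this move, all outward moves of $P_y$ with destination $T_x$ have link $\breve\ell$. Hence $y$ requests $\breve\ell$ on $(y,x)$.
\end{itemize}

\noindent\emph{Edges.}
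Grant all requests, and give each state $x$ the loop of $P_x$. Let $x\neq y$ be states with no request between them. If no link fitted $(T_x,T_y)$, then by Lemma~\ref{lem:clash} some clash would have $P_x\in X$ and $P_y\in Y$. Since (Clash) does not apply, $X\cup Y$ would be settled, making $x$ and $y$ the same king. So we can put a fitting link on $(x,y)$ and its reverse on $(y,x)$. This completes the model, and every pair of states now carries a link or loop that fits their types.

\medskip\noindent\emph{Values.}
We show by induction on $\chi\in\Sub$ that $\val(\chi,x)=T_x(\chi)$ for all $x$. Only $\chi=\langle\alpha\rangle\psi$ needs an argument. The formulas tested in its automaton are proper subformulas of $\chi$, so the induction hypothesis (I.H.) applies to them. As $T_x(\chi)=T_x(q_\chi)$, it suffices to show that $\val(q,x)^s=T_x(q)^s$ for every control point $q$ of this automaton.

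Suppose that an accepting $s$-run starts at $(x,q)$. We show $T_x(q)^s=1$ by induction on its length. If $q$ is final, this is part of Definition~\ref{def:type}. Otherwise the run goes on to a pair $(y,q')$, for which $T_y(q')^s=1$. If it does so by a test, use the I.H.\ and clause 3 of Definition~\ref{def:type}. If it does so by a step $\sigma$, then the link or loop of $(x,y)$ does not block $(q,\sigma,q',s)$. This guard is therefore not in $G(T_x,T_y)$, which means that $T_x(q)^s=1$.

Conversely, let $T_x(q)^s=1$. We build an accepting $s$-run from $(x,q)$ by induction on the rank of $(P_x,q,s)$. If $q$ is final, the single pair $(x,q)$ is such a run. A local move lets a run pass to $(x,q')$, by the I.H.\ for a test and by the choice of the loop for a step. An outward move lets it pass to $(y,q')$, where $y$ is the witness, because the request was granted. In both cases the rank decreases.

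\medskip
It follows that all members of $\Delta$ hold everywhere. Since the leaf is not closed, $\varphi$ fails at some state.
\end{proof}

\begin{thm}[Completeness]\label{thm:complete}
If $\varphi$ is a consequence of $\Delta$, then every terminal tableau for $(\Delta,\varphi)$ is closed.
\end{thm}

\begin{proof}
A terminal tableau that is not closed has an open leaf, and Theorem~\ref{thm:model} then gives a countermodel.
\end{proof}

\section{A complexity dichotomy for \fdlF}\label{sec:complexity}

We can now combine the gap theorem with the tableau system.

\begin{thm}[Dichotomy]\label{thm:main}
Let $F$ be a fixed finite set of connectives, and consider global consequence from finite sets of premises in \fdlF.
\begin{enumerate}
\item If $F$ is tame, the problem is \EXP-complete. The upper bound is attained by building any terminal tableau.
\item If $F$ is wild, the problem is \coNEXP-complete. The upper bound is attained by guessing a branch with an open leaf.
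\item For every $F$, the problem is in \EXP\ if the number of actions is bounded by a constant.
\end{enumerate}
The lower bounds hold already for validity of formulas without nominals, converse, $\id$ and $\diff$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} By Theorems~\ref{thm:termination}, \ref{thm:sound} and~\ref{thm:model}, a countermodel exists iff some branch ends in an open leaf, and such a branch can be guessed and checked in time $2^{O(n^2)}$. If $F$ is tame, or the number of actions is bounded, then clashes have bounded size by Lemma~\ref{lem:clash}. There are $O(n^2)$ guards, so the number of clashes is polynomial in $n$. By Theorem~\ref{thm:termination}, a whole terminal tableau is then built in time $2^{n^{O(1)}}$.

\medskip\noindent\emph{Lower bounds.} For formulas without $\neg$ whose steps are actions, the first coordinate of the semantics is classical \pdl. Validity is therefore \EXP-hard for every $F$ \cite{FL}.

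Let $F$ be wild. As in the lower bound for Boolean modal logic \cite{LS}, we use torus tiling. An instance consists of a finite set $D$ of tiles, horizontal and vertical matching relations on $D$, and a word $d_0\dots d_{m-1}$ over $D$. It asks for a map $(\mathbb Z/2^m)^2\to D$ that respects the matching relations and has $d_k$ at $(k,0)$ for $k<m$. This problem is \NEXP-complete \cite[Section~6.1]{BGG}.

By Theorem~\ref{thm:gap}, compute a chain $C_1,\dots,C_{2m+1}$ in polynomial time, and regard its variables as actions. Each pair of states of a model then carries an assignment to these variables. For a constraint $c$ and a formula $\psi$, put
\[\Box_c\psi=\begin{cases}{\sim}\langle\tau\rangle\psi&\text{if $c$ is }\tau^1=0,\\ \neg\langle\tau\rangle{\sim}\neg\psi&\text{if $c$ is }\tau^2=0.\end{cases}\]
Since $({\sim}\neg x)^2=x^1$, in both cases $\Box_c\psi$ holds at $w$ iff $(w,w')$ satisfies $c$ for every $w'$ at which $\psi$ holds.

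Take two further actions $a,b$, propositional variables $p_1,\dots,p_{2m}$ that encode a position of the torus in binary, and a propositional variable for each tile. Let $\Gamma$ be the conjunction of formulas expressing the following. Items (a)--(c) refer to first coordinates and are written without $\neg$, in polynomial size, by the usual encoding of binary increment.
\begin{enumerate}
\item[(a)] Exactly one tile holds, and at position $(k,0)$ with $k<m$ it is $d_k$.
\item[(b)] There is an $a$-successor. Every $a$-successor has the current position plus $(1,0)$ and a horizontally matching tile.
\item[(c)] The same holds for $b$, with $(0,1)$ and vertical matching.
\item[(d)] $(p_j\rightarrow\Box_cp_j)\wedge({\sim}p_j\rightarrow\Box_c{\sim}p_j)$, for all $j\le2m$ and $c\in C_j$.
\item[(e)] $d\rightarrow\Box_c{\sim}d$, for all $d\in D$ and $c\in C_{2m+1}$.
\end{enumerate}
Let $\theta={\sim}p_1\wedge\dots\wedge{\sim}p_{2m}\wedge[(a\cup b)^*]\Gamma$. We claim that a tiling exists iff ${\sim}\theta$ is not valid.

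Suppose that $\theta$ holds at a state, and consider the states reachable from it along $\rel^1_a\cup\rel^1_b$. By (b) and (c), every position occurs among them. If two of them, $w$ and $w'$, had the same position and different tiles, then by (d) and (e) the pair $(w,w')$ would satisfy all sets of the chain, which is impossible. So the position determines the tile, and (a)--(c) make this map a tiling.

Conversely, given a tiling, take the torus as set of states and interpret $a$, $b$ and the propositional variables accordingly. For $w\neq w'$ choose a bit $p_j$ on which they differ, and put on $(w,w')$ an assignment that satisfies all sets of the chain other than $C_j$. On $(w,w)$ put one that satisfies all sets other than $C_{2m+1}$. In each case (d) and (e) do not require the omitted set of that pair. Hence $\Gamma$ holds everywhere and $\theta$ holds at the origin.
\end{proof}

In particular, consequence in \fdl\ is \EXP-complete. It remains so with converse, difference and all the connectives $g_{\vt},g_{\vb},g_{\vn},\otimes$ of Example~\ref{ex:use}, since these preserve $\vf$. For the usual bilattice operations the criterion reads as follows.

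\begin{cor}
Let $F\subseteq\{\wedge,\vee,\otimes,\oplus,\rightarrow,\neg,{\sim},-,\vt,\vf,\vb,\vn\}$. Consequence in \fdlF\ is \coNEXP-complete if $F$ contains $\rightarrow$, or contains one of $\wedge,\vee,\otimes,\oplus$ together with one of $\neg,{\sim}$. In all other cases it is \EXP-complete.
\end{cor}

\begin{proof}
In the other cases either all members of $F$ are monotone or none is binary. Apply Proposition~\ref{prop:tame} and Theorem~\ref{thm:main}.
\end{proof}

The two-valued case can be classified as well. For a finite set $B$ of Boolean functions, let $\pdl(B)$ be classical \pdl\ with nominals, $\diff$, and $B$-terms over the atoms $a$, $\breve a$ and $\id$.

\begin{cor}
Satisfiability in $\pdl(B)$ is \EXP-complete if all members of $B$ preserve $0$, or all are monotone, or each depends on at most one argument. Otherwise it is \NEXP-complete.
\end{cor}

\begin{proof}
Let $F$ consist of the members of $B$, acting coordinatewise. Then $\pdl(B)$ is the first coordinate of the $\neg$-free fragment of \fdlF. The upper bounds follow from Proposition~\ref{prop:tame} and Theorem~\ref{thm:main}, and \EXP-hardness from \cite{FL}.

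Suppose that none of the three conditions holds. By Post's classification \cite{post}, a Boolean clone that contains both constants, a non-monotone function and a function depending on at least two arguments contains all affine functions. So $x\leftrightarrow y$ is defined by a term over $B\cup\{0,1\}$. Replace $0$ by a variable $z$ and $1$ by $g(z,\dots,z)$, where $g\in B$ does not preserve $0$. This gives a $B$-term $\tau$ with $\tau(x,y,0)=(x\leftrightarrow y)$. An odd cycle is not $2$-colourable, but it becomes so when one edge is removed. Hence the sets
\[C_j=\{\tau(v_j,v_{j+1},z)^1=0,\ z^1=0\}\qquad(j\in\mathbb Z/(2m+1))\]
form a $(2m+1)$-chain. It uses only first coordinates, so the reduction in the proof of Theorem~\ref{thm:main} produces a formula without $\neg$.
\end{proof}

\section{Conclusion}

The aim of \cite{costa} was a terminating, sound and complete tableau system for one four-valued Dynamic Logic. We have given such a system for each of its extensions by converse, identity, difference and finitely many connectives on actions, and determined the complexity of every one of them. The deciding quantity is the number of constraints on a single edge that can be jointly, and minimally, unsatisfiable. If it is bounded, polynomially many case distinctions on each branch are enough. If it is not, large conflicts can be produced in polynomial time, and they encode an exponential torus.

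Two questions remain. The root of our tableau contains all profiles, so the procedure is exponential even on easy inputs; a goal-directed version with the same bounds, along the lines of \cite{KS,nguyen}, would be better suited to implementation. Also, the test for tameness in Corollary~\ref{cor:decidable} is far from practical, and we do not know the complexity of recognising tame sets from their truth tables.

\end{document}
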